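# The Best Forecast-Free Pricing Formula for a Smart Grid Stackelberg Game

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal pricing formula of Cheng, Chen, Wu and Mu needs a forecast of the mean net load and a condition on the users' power limits. This paper asks which formula is best when the utility company has no forecast and knows neither the users' demands nor their limits. We keep their model, in which $n\ge2$ flexible users know the net load and play a Nash equilibrium over a common window of $T\ge2$ slots. The price in a slot may be any function, not necessarily continuous, of that slot's flexible demand, regular demand and renewable output. We score a formula by the fraction of the attainable cost reduction, relative to uniform consumption, that it secures in every equilibrium of every instance. For the variance of controllable generation, the best score is exactly $8n(n+1)/(3n+1)^2>8/9$. Up to normalization, only one formula attains it: flexible demand plus $4(n+1)/(3n+1)$ times net load. For peak generation, the best score is exactly $(n+1)T/(2nT-n+1)$. The optimal formula is again unique and linear, and its guarantee holds for all symmetric convex costs at once. Finally, among prices that are affine and increasing in flexible demand, even an exact forecast cannot improve the variance guarantee while the power limits remain unknown.

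**Index Terms**—Stackelberg game, pricing formula, demand response, worst-case efficiency, smart grid.

## I. Introduction

Demand response uses prices to move flexible consumption toward hours with a low net load, that is, a low regular demand minus renewable output. When the price depends on the load, users anticipate their own effect on it, and their equilibrium need not be the schedule that the grid prefers.

This inefficiency has mostly been studied for a given price function. Ma et al. [2] obtained valley filling for large populations of electric vehicles. Deori et al. [3] and Paccagnan et al. [4] gave conditions under which the price of anarchy tends to one as the population grows, for users that are identically distributed or uniformly bounded. Jacquot et al. [5] bounded it for affine hourly billing. For storage, Anunrojwong et al. [6] compared the cost reduction under strategic operation with the optimal reduction, and we adopt their normalization. They showed that one strategic battery facing linear marginal-cost prices secures at least $3/4$ of the optimal reduction. Jiang et al. [7] extended this bound to general convex constraints.

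Other works design the price. Contreras-Ocaña et al. [8] gave a price that removes the distortion caused by a single storage aggregator. Brown and Marden [9] scaled congestion tolls to balance two extreme user populations, an idea that reappears below. Johari and Tsitsiklis [10] identified the best worst-case efficiency within a class of smooth market-clearing mechanisms for a divisible resource.

Cheng, Chen, Wu and Mu [1] formulated a Stackelberg game in which the utility company announces a formula and $n$ users schedule fixed energy demands under power limits. They found a formula that makes controllable generation constant when the limits satisfy certain inequalities. It contains the total flexible demand and the mean net load over the whole window. They point out that the latter is future information, and they compute the loss caused by predicting it incorrectly.

The leader's strategy in [1] is nevertheless defined as a function of three current quantities. This suggests a question that, to our knowledge, has not been asked: *if that function must be fixed without a forecast or any data on the users except their number, what is the best choice?* We answer it in the model of [1], for every $n\ge2$ and $T\ge2$.

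- For the variance objective of [1], a linear formula secures the fraction $8n(n+1)/(3n+1)^2$ of the attainable reduction in every instance. A version that does not use $n$ secures $8/9$, whereas marginal-cost pricing secures exactly $3/4$. No user needs to be small, and the limits may bind in any pattern.
- No other function of the current slot's data matches the first guarantee, apart from changes of normalization. We assume no continuity, monotonicity or measurability. The necessary regularity follows from the guarantee itself.
- We solve the same problem for peak generation. The optimal formula has a different weight, and its guarantee extends to every symmetric convex cost.
- Within the affine family studied in [1], exact knowledge of the net load and of all energy demands does not improve the variance guarantee if the power limits are unknown.

Section II describes the model. Section III states the results, and Section IV proves them. Section V gives numerical comparisons, and Section VI concludes.

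## II. Problem Formulation and Assumptions

We use the model of [1]. The integers $n\ge2$ and $T\ge2$ are fixed throughout.

*Demand side*: Flexible user $i\in\mathcal N=\{1,\dots,n\}$ has an energy demand $g_i>0$ and a power limit $\nu_i^{\max}\ge g_i/T$. Its strategy set is

$$\Omega_i=\Big\{\boldsymbol\nu_i\in[0,\nu_i^{\max}]^T:\ \sum_t\nu_i(t)=g_i\Big\}.$$

Write $\nu_{\mathcal N}(t)=\sum_i\nu_i(t)$ and $g_{\mathcal N}=\sum_i g_i$. We call user $i$ *rigid* if $\nu_i^{\max}=g_i/T$, and *free* if $\nu_i^{\max}=g_i$. Regular users consume $r(t)\ge0$.

*Supply side*: Renewable output is $w(t)\ge0$, and the net load is $d(t)=r(t)-w(t)$. Controllable generation is

$$c(t)=\nu_{\mathcal N}(t)+d(t).$$

As in [1], it has no sign constraint. A vector $\boldsymbol c$ is *feasible* if it arises from strategies in $\Omega_1\times\dots\times\Omega_n$. All feasible vectors have the same mean $\bar c$. Uniform consumption, $\nu_i(t)=g_i/T$, gives the feasible vector $c^0(t)=g_{\mathcal N}/T+d(t)$.

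*Service side*: An *instance* consists of the sequences $r,w$ and the pairs $(g_i,\nu_i^{\max})$. A *forecast-free formula* is a family of arbitrary functions

$$\pi_t:[0,\infty)^3\to\mathbb R,\qquad t=1,\dots,T.$$

It may depend on $n$ and $T$, but not on the instance. User $i$ minimizes its bill

$$u_i^f=\sum_{t=1}^T\pi_t\big(\nu_{\mathcal N}(t),r(t),w(t)\big)\,\nu_i(t). \tag{1}$$

The company's cost is $J(\boldsymbol c)$, where $J$ is convex and symmetric, meaning invariant under permutations of the slots. Our two main examples are

$$\operatorname{Var}(\boldsymbol c)=\frac1T\sum_t\big(c(t)-\bar c\big)^2,\qquad \operatorname{Peak}(\boldsymbol c)=\max_t c(t).$$

The first is the objective in [1].

*Order of play*: The company announces the formula, and the instance is then revealed to the users. They play a pure Nash equilibrium (NE) of the game (1). Thus only the company works without a forecast, while the users' information is the same as in [1].

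## III. Analysis of Stackelberg Game Model

### A. Efficiency of a Pricing Formula

Let $J^*$ be the minimum of $J$ over the feasible vectors of an instance. A formula is *$\eta$-efficient for $J$* if, in every instance, an NE exists and every NE satisfies

$$J(\boldsymbol c^0)-J(\boldsymbol c)\ \ge\ \eta\,\big[J(\boldsymbol c^0)-J^*\big]. \tag{2}$$

The largest such $\eta$ is its *efficiency*. We must consider every NE, because under a constant price all schedules are equilibria.

### B. Main Results

We begin with the linear formulas

$$\pi^\theta(t)=\nu_{\mathcal N}(t)+\theta\,[r(t)-w(t)],\qquad\theta>0. \tag{3}$$

Each has a unique NE in every instance. Adding a constant to all prices, or multiplying them by a positive number, does not change the equilibria. The choice $\theta=1$ is marginal-cost pricing for a quadratic generation cost.

**Proposition 3.1:** Let $0<\theta\le2$ and

$$\rho=\max\Big\{1-\frac\theta2,\ \frac{n\theta}{n+1}-1\Big\}.$$

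The efficiency of $\pi^\theta$ for Var is exactly $1-\rho^2$.

In particular, $\theta=1$ has efficiency $3/4$ and $\theta=4/3$ has efficiency $8/9$, for every $n\geq 2$. Equating the two terms in $\rho$ gives

$$\theta_n=\frac{4(n+1)}{3n+1},\qquad \rho_n=\frac{n-1}{3n+1},\qquad \eta_n=1-\rho_n^2=\frac{8n(n+1)}{(3n+1)^2}. \tag{4}$$

For other costs, define

$$\gamma=\gamma_{n,T}=\frac{(n+1)T}{2nT-n+1}\in\Big(\frac12,1\Big). \tag{5}$$

**Proposition 3.2:** The formula $\pi^{2\gamma}$ is $\gamma$-efficient for every symmetric convex $J$. Its efficiency for Peak is exactly $\gamma$.

Our main results say that these two formulas are the only optimal ones among all forecast-free formulas.

**Theorem 3.1 (Optimal formula for the variance):**

i) A forecast-free formula is $\eta_n$-efficient for Var if and only if there are constants $p_0\in\mathbb R$ and $a>0$ such that

$$\pi_t(x,r,w)=p_0+a\,[x+\theta(r-w)]\qquad\text{for all } t,\ x>0,\ r,w\ge0, \tag{6}$$

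with $\theta=\theta_n$.

ii) No forecast-free formula is $\eta$-efficient for Var with $\eta>\eta_n$.

**Theorem 3.2 (Optimal formula for the peak):**

i) A forecast-free formula is $\gamma$-efficient for Peak if and only if it has the form (6) with $\theta=2\gamma$.

ii) No forecast-free formula is $\eta$-efficient for Peak with $\eta>\gamma$.

The price at $x=0$ is unrestricted because it enters no bill. By Proposition 3.2 and Theorem 3.2, $\gamma$ is also the best guarantee that one forecast-free formula can give for all symmetric convex costs together.

**Remark 1:** Under (3), $k$ users whose limits do not bind offset the fraction $\theta k/(k+1)$ of a fluctuation in net load. The company does not know $k$. The optimal weights balance an insufficient response at $k=1$ against an excessive response at $k=n$.

We next ask whether a forecast would help. The prices studied in [1] have the affine form

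$$\pi(t)=\frac{\nu_{\mathcal N}(t)+\widetilde r(t)}{\widetilde w(t)},\qquad \widetilde w(t)>0. \tag{7}$$

Write $\hat{\boldsymbol d}$ for $\boldsymbol d$ minus its mean, and $\|\cdot\|$ for the Euclidean norm.

**Theorem 3.3 (Affine prices with an exact forecast):** Fix any $r,w$ with $\hat{\boldsymbol d}\ne\boldsymbol 0$, and let all users have the same demand $g\ge2T\|\hat{\boldsymbol d}\|$. Choose $\widetilde r,\widetilde w$ in (7) with full knowledge of these data. Then there are power limits for which a constant $\boldsymbol c$ is feasible, but the NE satisfies

$$\operatorname{Var}(\boldsymbol c)\ge\rho_n^2\operatorname{Var}(\boldsymbol c^0).$$

**Remark 2:** The restriction to affine prices in Theorem 3.3 is needed. Suppose that $\bar c$ is known and a constant $\boldsymbol c$ is feasible, and charge $\max\{c(t)-\bar c,0\}^2$. Schedules with constant $\boldsymbol c$ have zero bills, so they are equilibria.

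In any other schedule, some user consumes more in $S=\{t:c(t)>\bar c\}$ than it does in a fixed schedule with constant $\boldsymbol c$. That user can move an amount $\varepsilon$ out of $S$, saving order $\varepsilon$ and paying only $O(\varepsilon^2)$. Hence there are no other equilibria.

## IV. Proofs of Main Results

Under (7), the marginal cost of user $i$ in slot $t$ is

$$\frac{\nu_{\mathcal N}(t)+\nu_i(t)+\widetilde r(t)}{\widetilde w(t)}. \tag{8}$$

This is the corresponding partial derivative of the strictly convex function

$$\sum_t\frac{\nu_{\mathcal N}(t)^2+\sum_j\nu_j(t)^2+2\widetilde r(t)\nu_{\mathcal N}(t)}{2\widetilde w(t)}.$$

Each bill is convex in the user's own strategy, so the minimizer of this function is the unique NE. This fact is known; see [1, Proposition 3.2] and [3, Proposition 4]. It covers (3) as a special case.

### A. Proofs of Propositions 3.1 and 3.2

Fix an instance and consider the NE under $\pi^\theta$, with prices $p(t)=\nu_{\mathcal N}(t)+\theta d(t)$. By (8) and the Karush–Kuhn–Tucker conditions, there are numbers $\lambda_i$ such that

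$$\nu_i(t)=F_i(p(t)),\qquad F_i(q)=\min\{\nu_i^{\max},\max\{0,\lambda_i-q\}\}.$$

Let $I_i=[\lambda_i-\nu_i^{\max},\lambda_i]$, and let $K(q)$ be the number of these intervals that contain $q$.

**Lemma 4.1:**

i) There are continuous piecewise linear functions $D,C$ with $d(t)=D(p(t))$ and $c(t)=C(p(t))$. Except at finitely many points,

$$D'>0,\qquad C'=\Big(1-\frac{\theta K}{K+1}\Big)D'. \tag{9}$$

ii) Let $M:\mathbb R\to\mathbb R$ be nondecreasing and constant on each $I_i$. Then every feasible $\boldsymbol c'$ satisfies

$$\sum_tM(p(t))\,[c'(t)-c(t)]\ge0.$$

*Proof:* i) Put $F=\sum_iF_i$, $D(q)=(q-F(q))/\theta$ and $C=F+D$. Then $F'=-K$ and $D'=(1+K)/\theta$, which gives (9).

ii) Let $M_i$ be the value of $M$ on $I_i$. If $M(p(t))>M_i$, then $\nu_i(t)=0$. If $M(p(t))<M_i$, then $\nu_i(t)=\nu_i^{\max}$. Therefore

$$[M(p(t))-M_i]\,[\nu_i'(t)-\nu_i(t)]\ge0\qquad\text{for all }\boldsymbol\nu_i'\in\Omega_i.$$

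Sum over $t$ and $i$. The terms containing $M_i$ cancel because each user's total is fixed. ∎

The next lemma supplies the worst cases. Let $\mathcal I_k$ denote an instance in which all users have demand $g=Ty$, with $k\geq1$ users free and the others rigid. If $\|\hat{\boldsymbol d}\|\le y$, one free user can consume $y-\hat d(t)$ while the others consume $y$. A constant $\boldsymbol c$ is then feasible in $\mathcal I_k$.

**Lemma 4.2:** Suppose that $\sum_tz(t)=0$, that $|z(t)|<y$ for all $t$, and that

$$\frac{(n+1)y+2z(t)+\widetilde r(t)}{\widetilde w(t)}\quad\text{does not depend on }t. \tag{10}$$

Then the NE of $\mathcal I_k$ under (7) has $\boldsymbol c=\boldsymbol c^0+\frac{2k}{k+1}\boldsymbol z$.

*Proof:* Let each free user consume $y+2z(t)/(k+1)$. This is feasible, and its marginal cost (8) equals the expression in (10). ∎

For $\pi^\theta$ with $\theta\le2$ and $y>\|\hat{\boldsymbol d}\|$, take $\boldsymbol z=-\theta\hat{\boldsymbol d}/2$. The NE of $\mathcal I_k$ then satisfies

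$$\boldsymbol c-\bar c\boldsymbol 1=\Big(1-\frac{\theta k}{k+1}\Big)\hat{\boldsymbol d}. \tag{11}$$

*Proof of Proposition 3.1:* We have $0<\rho<1$ and $\rho=\max_{1\le k\le n}|1-\theta k/(k+1)|$. By (11), the efficiency is at most $1-\rho^2$.

For the lower bound, let $M$ be continuous and piecewise linear, with $M'=D'$ where $K=0$ and $M'=0$ where $K\ge1$. Define

$$A_1=\rho D-C+(1-\rho)M,\qquad A_2=\rho D+C-(1+\rho)M.$$

Where $K=0$, we have $C'=D'=M'$, so $A_1'=A_2'=0$. Where $K\ge1$, we have $M'=0$ and $|C'|\le\rho D'$, so $A_1',A_2'\ge0$. Thus $M$, $A_1$ and $A_2$ are nondecreasing.

Let $\boldsymbol\mu,\boldsymbol a_1,\boldsymbol a_2$ be the vectors of their values at $p(1),\dots,p(T)$, and take covariances with respect to a uniformly random slot. The three vectors are similarly ordered, so their pairwise covariances are nonnegative by Chebyshev's sum inequality. Moreover,

$$\boldsymbol c-\rho\boldsymbol d=(1-\rho)\boldsymbol\mu-\boldsymbol a_1,\qquad \boldsymbol c+\rho\boldsymbol d=(1+\rho)\boldsymbol\mu+\boldsymbol a_2. \tag{12}$$

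Take the covariance of these two vectors. Using $1-\rho\le1-\rho^2\le1+\rho$, we obtain

$$\begin{aligned}
\operatorname{Var}(\boldsymbol c)-\rho^2\operatorname{Var}(\boldsymbol d)
&=(1-\rho^2)\operatorname{Var}(\boldsymbol\mu)+(1-\rho)\operatorname{Cov}(\boldsymbol\mu,\boldsymbol a_2)\\
&\quad-(1+\rho)\operatorname{Cov}(\boldsymbol\mu,\boldsymbol a_1)-\operatorname{Cov}(\boldsymbol a_1,\boldsymbol a_2)\\
&\le(1-\rho^2)\big[\operatorname{Var}(\boldsymbol\mu)+\operatorname{Cov}(\boldsymbol\mu,\boldsymbol a_2-\boldsymbol a_1)\big].
\end{aligned}$$

By (12), $2\boldsymbol c=2\boldsymbol\mu+\boldsymbol a_2-\boldsymbol a_1$, so the bracket equals $2\operatorname{Cov}(\boldsymbol\mu,\boldsymbol c)-\operatorname{Var}(\boldsymbol\mu)$. For every feasible $\boldsymbol c'$, Lemma 4.1 ii) gives

$$2\operatorname{Cov}(\boldsymbol\mu,\boldsymbol c)-\operatorname{Var}(\boldsymbol\mu)\le2\operatorname{Cov}(\boldsymbol\mu,\boldsymbol c')-\operatorname{Var}(\boldsymbol\mu)\le\operatorname{Var}(\boldsymbol c').$$

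Since $\operatorname{Var}(\boldsymbol d)=\operatorname{Var}(\boldsymbol c^0)$, we conclude that $\operatorname{Var}(\boldsymbol c)\le\rho^2\operatorname{Var}(\boldsymbol c^0)+(1-\rho^2)J^*$. This is (2). ∎

*Proof of Proposition 3.2:* Put $\theta=2\gamma$ and $\sigma=1-\gamma$. By (5),

$$\frac\theta2=1-\sigma,\qquad\frac{n\theta}{n+1}=1+\frac\sigma{T-1}. \tag{13}$$

Taking $k=1$ in (11) shows that the efficiency for Peak is at most $\gamma$.

Let $S_\ell$ denote the sum of the $\ell$ largest entries of a vector. We claim that, for every feasible $\boldsymbol c'$ and every $\ell$,

$$S_\ell(\boldsymbol c)\le\sigma S_\ell(\boldsymbol c^0)+\gamma S_\ell(\boldsymbol c'). \tag{14}$$

Order the slots so that $p(1)\ge\dots\ge p(T)$. Then $\boldsymbol d$ and $\boldsymbol c^0$ are nonincreasing. For $1\le j<T$, write $\Delta c_j=c(j)-c(j+1)$, and define $\Delta d_j\ge0$ likewise.

Call $j$ *tight* if $K(q_0)=0$ for some $q_0\in(p(j+1),p(j))$. By (9) and (13),

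$$\Delta c_j\ge-\frac{\sigma}{T-1}\Delta d_j\ \text{ for all }j,\qquad \Delta c_j\le\sigma\Delta d_j\ \text{ if $j$ is not tight}. \tag{15}$$

If $j$ is tight, apply Lemma 4.1 ii) to the indicator function of $(q_0,\infty)$. This gives

$$\sum_{t\le j}c(t)\le\sum_{t\le j}c'(t)\qquad\text{for every feasible }\boldsymbol c'. \tag{16}$$

Fix a set $U$ of $\ell$ slots and put $U_j=|U\cap\{1,\dots,j\}|$. Let $V$ be the least concave function on $[0,T]$ with $V_j\ge U_j$ at $j=0$, at $j=T$ and at all tight $j$.

The slopes $\omega(t)=V_t-V_{t-1}$ lie in $[0,1]$ and sum to $\ell$. They are nonincreasing and change only at tight indices. Summation by parts and (16) therefore give $\langle\boldsymbol\omega,\boldsymbol c\rangle\le\langle\boldsymbol\omega,\boldsymbol c'\rangle$ for every feasible $\boldsymbol c'$, including $\boldsymbol c^0$. Hence

$$\langle\boldsymbol\omega,\boldsymbol c\rangle\le\sigma\langle\boldsymbol\omega,\boldsymbol c^0\rangle+\gamma S_\ell(\boldsymbol c'). \tag{17}$$

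Next put $E_j=\min\{j,\ell\}-V_j$. We show that

$$E_j\ge\frac{\min\{j,\ell\}-U_j}{T}\ge0. \tag{18}$$

At a vertex of $V$ we have $V_j=U_j$, and (18) is immediate. Otherwise $j$ lies between consecutive vertices $j_1<j<j_2$, and $V_j=(1-\tau)U_{j_1}+\tau U_{j_2}$ with $\tau,1-\tau\ge1/T$. The sequence $\ell-U_j$ is nonnegative and nonincreasing, while $j-U_j$ is nonnegative and nondecreasing. Thus

$$\ell-V_j\ge\frac{\ell-U_{j_1}}T\ge\frac{\ell-U_j}T,\qquad j-V_j\ge\frac{j_2-U_{j_2}}T\ge\frac{j-U_j}T,$$

which proves (18).

It follows that $-(T-1)E_j\le U_j-V_j\le E_j$. Also, $U_j-V_j>0$ is possible only when $j$ is not tight. For either sign of $U_j-V_j$, (15) now yields

$$(U_j-V_j)\Delta c_j\le\sigma E_j\Delta d_j.$$

Summing over $j$ and then summing by parts, we get

$$\sum_{t\in U}c(t)-\langle\boldsymbol\omega,\boldsymbol c\rangle\le\sigma\big[S_\ell(\boldsymbol c^0)-\langle\boldsymbol\omega,\boldsymbol c^0\rangle\big].$$

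Adding (17) and maximizing over $U$ proves (14).

Finally, let $\boldsymbol c''$ be the nonincreasing rearrangement of $\boldsymbol c'$. By (14), $\boldsymbol c$ is majorized by $\sigma\boldsymbol c^0+\gamma\boldsymbol c''$. A vector majorized by another is a convex combination of its permutations [11, Ch. 2]. Therefore $J(\boldsymbol c)\le\sigma J(\boldsymbol c^0)+\gamma J(\boldsymbol c')$ for every symmetric convex $J$. ∎

### B. Proofs of Theorems 3.1–3.3

We prove Theorems 3.1 and 3.2 together, under the following hypothesis.

> **(H)** The forecast-free formula $\pi$ is $\eta_n$-efficient for Var and $\theta=\theta_n$, or it is $\gamma$-efficient for Peak and $\theta=2\gamma$.

Set $\alpha=\theta/2$ and $\beta=n\theta/(n+1)$. Then $(\alpha,\beta)=(1-\rho_n,1+\rho_n)$ in the first case, and $(\alpha,\beta)$ is given by (13) in the second. In both cases $0<\alpha<1<\beta<2$.

The first lemma extracts regularity from the guarantee.

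**Lemma 4.3:** Under (H), there is a function $f$ such that $\pi_t(x,r,w)=f(x,r-w)$ for all $t$ and all $x>0$. For each $d$, the function $f(\cdot,d)$ is continuous and strictly increasing. The function $y\mapsto yf(B+y,d)$ is convex on $(0,\infty)$ for $B\ge0$, and strictly convex for $B>0$.

The proof is in Appendix A.

In particular, $f$ has one-sided derivatives $f_x^\pm\ge0$. Call $(k,B)$ *admissible* if either $k=1$ and $B>0$, or $k=n$ and $B=0$. For such a pair and $x>B$, define

$$m^\pm_{k,B}(x,d)=f(x,d)+\frac{x-B}{k}f_x^\pm(x,d).$$

These are the marginal costs of each of $k$ equal users who share the load $x-B$ on top of a rigid load $B$.

**Lemma 4.4:** Under (H), for admissible $(k,B)$ and all $x>B$, $d\in\mathbb R$ and $h>0$,

$$m^+_{k,B}(x+\alpha h,d)\le m^+_{k,B}(x,d+h)\le m^+_{k,B}(x+\beta h,d). \tag{19}$$

Moreover, $f$ is locally Lipschitz on $(0,\infty)\times\mathbb R$.

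The proof is in Appendix B.

**Lemma 4.5:** Let $f$ be smooth on $(0,\infty)\times\mathbb R$ and nondecreasing in $x$. If $f$ satisfies (19) for all admissible pairs, then $f(x,d)=p_0+a(x+\theta d)$ for some constants $p_0,a$.

*Proof:* Write $P=f_x\ge0$, $Q=f_d$ and $e=Q-\theta P$. Differentiating (19) at $h=0$ gives $\alpha\,\partial_xm\le\partial_dm\le\beta\,\partial_xm$. For $k=1$, this reads

$$\alpha\,[2P+(x-B)P_x]\le Q+(x-B)Q_x\le\beta\,[2P+(x-B)P_x].$$

Letting $B\uparrow x$ in both inequalities, and $B\downarrow0$ in the left one, gives

$$0\le e\le2\beta P,\qquad e+xe_x\ge-\frac\theta2\,xP_x. \tag{20}$$

For $k=n$, the right inequality is $nQ+xQ_x\le\beta[(n+1)P+xP_x]$. Since $(n+1)\beta=n\theta$, it becomes

$$ne+xe_x\le-\frac\theta{n+1}\,xP_x. \tag{21}$$

Combining (20) and (21), we obtain

$$0\le(n-1)e\le\theta\Big(\frac12-\frac1{n+1}\Big)xP_x.$$

Because $n\ge2$, this forces $P_x\ge0$.

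Consequently $P$, and hence $e$, stays bounded as $x\downarrow0$ for each fixed $d$. By (21), the nonnegative function $x^ne$ is nonincreasing in $x$. It tends to zero as $x\downarrow0$, so $e\equiv0$.

Now (21) gives $P_x\le0$, so $P_x\equiv0$. Also $P_d=Q_x=\theta P_x=0$. Thus $P$ is constant and $Q=\theta P$. ∎

*Proof of Theorems 3.1 and 3.2:* The "if" statements follow from Propositions 3.1 and 3.2.

Conversely, assume (H) and take $f$ from Lemma 4.3. We smooth $f$ by averaging over dilations and translations that preserve (19). Let $\varphi$ be a smooth probability density with compact support in $(0,\infty)\times\mathbb R$, and put

$$\begin{aligned}
\widetilde f(x,d)&=\iint f(\kappa x,\kappa d+\tau)\,\varphi(\kappa,\tau)\,\mathrm d\kappa\,\mathrm d\tau\\
&=\frac1x\iint f(\xi,\zeta)\,\varphi\Big(\frac\xi x,\ \zeta-\frac{\xi d}x\Big)\,\mathrm d\xi\,\mathrm d\zeta.
\end{aligned}$$

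The second expression shows that $\widetilde f$ is smooth. The first shows that it is nondecreasing in $x$.

Since $f$ is locally Lipschitz, dominated convergence lets us take right derivatives in $x$ under the first integral. The marginal costs associated with $\widetilde f$ are therefore

$$\widetilde m_{k,B}(x,d)=\iint m^+_{k,\kappa B}(\kappa x,\kappa d+\tau)\,\varphi(\kappa,\tau)\,\mathrm d\kappa\,\mathrm d\tau.$$

The pair $(k,\kappa B)$ is admissible whenever $(k,B)$ is. Applying (19) with step $\kappa h$ and integrating, we see that $\widetilde f$ also satisfies (19).

By Lemma 4.5, $\widetilde f$ lies in the span of $1$ and $x+\theta d$. As the support of $\varphi$ shrinks to $(1,0)$, $\widetilde f$ converges pointwise to $f$, so $f$ lies in the same span. Strict monotonicity gives $a>0$. This proves part i) of both theorems.

For part ii), a formula with a larger guarantee would also satisfy (H), and would therefore have the form (6). Its efficiency would then be exactly $\eta_n$ or $\gamma$, by Proposition 3.1 or 3.2. This is a contradiction. ∎

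*Proof of Theorem 3.3:* Put $y=g/T\ge2\|\hat{\boldsymbol d}\|$. A constant $\boldsymbol c$ is feasible in both $\mathcal I_1$ and $\mathcal I_n$. Let the free user in $\mathcal I_1$ consume $y+z(t)$ at the NE.

If $\|\hat{\boldsymbol d}+\boldsymbol z\|\ge\|\hat{\boldsymbol d}\|$, then $\mathcal I_1$ is the required instance. Otherwise $\|\boldsymbol z\|<2\|\hat{\boldsymbol d}\|\le y$. The user's bounds are then slack, and its first-order condition is (10).

By Lemma 4.2, the centered generation vectors in $\mathcal I_1$ and $\mathcal I_n$ are

$$\boldsymbol e_1=\hat{\boldsymbol d}+\boldsymbol z,\qquad\boldsymbol e_n=\hat{\boldsymbol d}+\frac{2n}{n+1}\boldsymbol z.$$

They satisfy $2n\boldsymbol e_1-(n+1)\boldsymbol e_n=(n-1)\hat{\boldsymbol d}$. The triangle inequality gives $\max\{\|\boldsymbol e_1\|,\|\boldsymbol e_n\|\}\ge\rho_n\|\hat{\boldsymbol d}\|$. ∎

## V. Numerical Comparison with Forecast-Based Pricing

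With an exact forecast, and under its condition on the power limits, the formula of [1] makes generation constant. Our formulas need not do so. The comparison changes when either assumption fails.

First, suppose that the forecast is exact but the limits are unknown. For equal demands $Ty$, the formula of [1] is (7) with

$$\widetilde w(t)=ny-\hat d(t),\qquad \widetilde r(t)=\frac{n+1}n\,\widetilde w(t).$$

For large $y$, Lemma 4.2 applies with $\boldsymbol z=-\frac{n+1}{2n}\hat{\boldsymbol d}$. In $\mathcal I_1$, that formula therefore achieves only the fraction $1-\big(\frac{n-1}{2n}\big)^2<\eta_n$ of the attainable variance reduction. Table I lists the resulting values.

**Table I. Optimal weights and guarantees.**

| $n$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Weight $\theta_n$ | 1.714 | 1.600 | 1.500 | 1.419 | 1.333 |
| Variance guarantee $\eta_n$ | 0.980 | 0.960 | 0.938 | 0.916 | 0.889 |
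| Formula of [1] in $\mathcal I_1$, exact forecast | 0.938 | 0.889 | 0.840 | 0.798 | 0.750 |
| Variance guarantee of marginal-cost pricing | 0.750 | 0.750 | 0.750 | 0.750 | 0.750 |
| Peak guarantee $\gamma_{n,24}$ | 0.758 | 0.676 | 0.610 | 0.561 | 0.511 |

Second, suppose that the mean net load is predicted with error $\delta$. Under the hypothesis of [1, Theorem 3.2], we have $g_{\mathcal N}+T\delta>0$, and the equilibrium and its cost are

$$\nu_i(t)=\frac{g_i}T-\frac{g_i\hat d(t)}{g_{\mathcal N}+T\delta},\qquad \operatorname{Var}(\boldsymbol c)=\Big(\frac{T\delta}{g_{\mathcal N}+T\delta}\Big)^2\operatorname{Var}(\boldsymbol d).$$

If $\delta<0$, the schedule $g_i/T-g_i\hat d(t)/g_{\mathcal N}$ lies between this equilibrium and uniform consumption. It is therefore feasible, and $J^*=0$. The formula $\pi^{4/3}$ then leaves a variance of at most $\operatorname{Var}(\boldsymbol d)/9$, which is smaller whenever $T\delta<-g_{\mathcal N}/4$.

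The hourly example in [1] has $g_{\mathcal N}=41.6$ GWh, $T\delta=-16$ GWh and $\operatorname{Var}(\boldsymbol d)=1.74$ GWh². Under the same hypothesis, the forecast-based formula leaves a variance of $0.68$ GWh², while $\pi^{4/3}$ leaves less than $0.20$ GWh².

## VI. Conclusion

For the game of [1], we have determined the best forecast-free formula for the variance and for the peak of controllable generation. In each case the optimum is linear and unique up to normalization, and it weights net load more heavily than flexible demand.

The optimality is relative to the worst-case ratio (2), taken over instances of all magnitudes. It does not exclude better nonlinear formulas for a known operating range, or better prices that use the history of earlier slots. The guarantees also rely on a common scheduling window and on users who know the net load. The corresponding problems with individual windows, or with uncertainty on the users' side, are not settled here.

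## Appendix

### A. Proof of Lemma 4.3

Fix $d$, two distinct slots $t_1,t_2$, and two nonnegative pairs $(r_j,w_j)$ with $r_j-w_j=d$. Put $f_j(x)=\pi_{t_j}(x,r_j,w_j)$ for $j=1,2$, and let $f=(f_1+f_2)/2$.

Given $B,y>0$, consider an instance with these data in slots $t_1,t_2$ and with net load $d$ in every slot. Let user 1 be free with demand $Ty$. Let the others be rigid, with total load $B$ per slot.

Here $\boldsymbol c^0$ is constant, so $J(\boldsymbol c^0)=J^*$. By (H), an NE exists and every NE has cost $J^*$. For both Var and Peak, this forces $\boldsymbol c$ to be constant. Hence uniform consumption is the unique minimizer of user 1's bill.

Moving an amount $z\in(0,y]$ between the two slots, in either direction, gives

$$(y+z)f_j(B+y+z)+(y-z)f_{3-j}(B+y-z)>2yf(B+y),\qquad j=1,2. \tag{22}$$

Taking $z=y$ yields

$$f_j(B+2y)>f(B+y),\qquad j=1,2. \tag{23}$$

Averaging (23) over $j$ shows that $f(x')>f(x)$ whenever $x<x'<2x$. Thus $f$ is strictly increasing on $(0,\infty)$, and so it is locally bounded.

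Averaging (22) over $j$ shows that $y\mapsto yf(B+y)$ is strictly midpoint convex. A locally bounded midpoint convex function on an open interval is continuous and convex, by the Bernstein–Doetsch theorem [12, Ch. 6]. This function is therefore continuous and strictly convex.

Since $B>0$ is arbitrary, $f$ is continuous on $(0,\infty)$. Letting $B\downarrow0$ shows that $yf(y)$ is convex.

Finally, fix $x=B+2y$ in (23) and let $y\downarrow0$. We get $f_j(x)\ge f(x)$ for both $j$, so $f_1=f_2=f$. The slots and the pairs were arbitrary. Hence the price at $x>0$ depends only on $x$ and $r-w$. ∎

### B. Proof of Lemma 4.4

Fix an admissible pair $(k,B)$ and drop it from the notation. By Lemma 4.3, the function

$$H(x,d)=\frac{k-1}k\int_1^xf(\xi,d)\,\mathrm d\xi+\frac{x-B}kf(x,d)$$

is strictly convex in $x>B$. Its one-sided derivatives are $m^\pm$.

*Step 1: a test instance.* Take $\bar x>B$ and $0<h\le(\bar x-B)/(2T)$. Let $d(1)=d$, and let $d(t)=d+h$ for $t\ge2$.

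Give each of $k$ users the demand $T(\bar x-B)/k$ and the limit $(1+1/T)(\bar x-B)/k$. If $k=1$, let the others be rigid with total load $B$ per slot. The possible flexible loads form the set

$$\mathcal X=\Big\{X\in\mathbb R^T:\ \sum_tX(t)=T\bar x,\quad X(t)\le\bar x+\frac{\bar x-B}T\Big\}.$$

These constraints imply $X(t)\ge B+(\bar x-B)/T$, so the users' lower bounds never bind. Define

$$X_s(1)=\bar x+sh\Big(1-\frac1T\Big),\qquad X_s(t)=\bar x-\frac{sh}T\quad(t\ge2).$$

For $0\le s\le2$, the vector $X_s$ lies in $\mathcal X$ with all limits slack. In particular, $X_1$ is feasible and makes $\boldsymbol c$ constant.

*Step 2: an equilibrium.* Minimize $\sum_tH(X(t),d(t))$ over $\mathcal X$. The minimizer is unique, so by symmetry it equals $X_s$ for some real $s$.

Split $X_s-B\boldsymbol 1$ equally among the $k$ users. Each of them has a convex bill, by Lemma 4.3. Its feasible directions and directional derivatives at this profile are those of the minimization problem at $X_s$. Hence the profile is an NE.

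At this NE, $\boldsymbol c-\bar c\boldsymbol 1=(1-s)\hat{\boldsymbol d}$. In the variance case, (H) gives $(1-s)^2\le\rho_n^2$. In the peak case, it gives

$$\max\{1-s,\ (T-1)(s-1)\}\le1-\gamma.$$

In both cases, $\alpha\le s\le\beta$.

The limits are therefore slack, and a small amount of energy can be moved either way between slots 1 and 2. Optimality gives

$$m^-(X_s(1),d)\le m^+(X_s(2),d+h),\qquad m^-(X_s(2),d+h)\le m^+(X_s(1),d). \tag{24}$$

*Step 3: the inequalities (19).* Let $x>B$ and $0<h\le(x-B)/(2T)$.

The choice $\bar x=x+\alpha h/T$ gives $X_s(1)\ge x+\alpha h$ and $X_s(2)\le x$. The choice $\bar x=x+\beta h/T$ gives $X_s(1)\le x+\beta h$ and $X_s(2)\ge x$. Since $m^\pm$ are nondecreasing in $x$, (24) yields

$$m^-(x+\alpha h,d)\le m^+(x,d+h),\qquad m^-(x,d+h)\le m^+(x+\beta h,d).$$

Apply these inequalities at $x'>x$ and let $x'\downarrow x$. Both one-sided derivatives of a convex function converge to its right derivative, so (19) holds for these $h$.

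For larger $h$, divide $h$ into equal steps of size at most $(x-B)/(2T)$ and chain the inequalities. The first argument only increases along each chain, so every step is allowed.

*Step 4: Lipschitz continuity.* Take $k=1$ in (19) and let $B\uparrow x$. Then

$$f(x+\alpha h,d)+\alpha hf_x^+(x+\alpha h,d)\le f(x,d+h)\le f(x+\beta h,d)+\beta hf_x^+(x+\beta h,d). \tag{25}$$

The left inequality shows that $f$ is increasing in $d$. Being monotone in both variables, $f$ is locally bounded. With $h=x/\alpha$, the same inequality gives

$$0\le xf_x^+(2x,d)\le f(x,d+x/\alpha)-f(2x,d).$$

Thus $f_x^+$ is locally bounded, and $f$ is locally Lipschitz in $x$, uniformly for $d$ in bounded sets. The right inequality in (25) then gives $0\le f(x,d+h)-f(x,d)=O(h)$, locally uniformly. ∎
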